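\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\U}{\mathrm{U}_1}
\newcommand{\DL}{\mathcal{DL}_{\mathrm{FU}_1}}
\newcommand{\Dreg}{\mathcal{DLR}_{\mathit{reg}}}
\newcommand{\Dzero}{\mathcal{DLR}_{\mathit{reg}}^0}
\newcommand{\Dmu}{\mathcal{DLR}_{\mu}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Loop}{\mathit{Loop}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\begin{document}

\title{The common part of the uniform one-dimensional fragment and $\Dreg$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuusisto showed that the description logic $\Dreg$ embeds into the uniform one-dimensional fragment $\U$ once the Kleene star and number restrictions are removed, and that neither operator can be put back. We prove that the resulting logic $\Dzero$ is exactly the common part of $\Dreg$ and $\U$. This holds over arbitrary and over finite interpretations, also relative to a TBox and with fixed points added to $\Dreg$. Over arbitrary interpretations, with arities written in unary, we also determine the complexity of the associated problems. Expressibility of a $\Dreg$-concept in $\U$ is $\mathrm{EXPTIME}$-complete, expressibility of a $\U$-formula in $\Dreg$ is $\mathrm{coNEXPTIME}$-complete, and separability of two $\Dreg$-concepts by a $\U$-formula is $\mathrm{2EXPTIME}$-complete.
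\end{abstract}

\section{Introduction}

Two-variable logic $\mathrm{FO}^2$ is $\mathrm{NEXPTIME}$-complete \cite{GKV} and contains many modal and description logics, but it says little about relations of arity above two. The \emph{uniform one-dimensional fragment} $\U$ of Hella and Kuusisto \cite{HK} extends it to all arities. Kiero\'nski and Kuusisto \cite{KK} showed that $\U$ keeps both the finite model property and the complexity of $\mathrm{FO}^2$.

Description logic has its own approach to higher arities. The logic $\Dreg$ of Calvanese, De Giacomo and Lenzerini \cite{CDL98} offers roles of any arity, number restrictions, and regular expressions over binary projections of roles. Kuusisto \cite{Ku} compared the two approaches through a description logic $\DL$ contained in $\U$. He proved that $\Dzero$, which is $\Dreg$ without the star and number restrictions, embeds into $\DL$. He also proved that this fragment is maximal in the sense that restoring the star, or the restrictions $\leq k$ for any one $k\geq1$, destroys the embedding \cite[Theorems 8 and 9]{Ku}.

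That maximality theorem concerns whole operators, whereas an individual concept may use them harmlessly. For a binary role $R$, the concept
\[\exists R^*.A\ \sqcap\ \neg\exists R.\exists R.\top_1\]
is expressible in $\DL$. Moreover, $\U$ has unrestricted equality and can count elements. So the theorem does not determine which concepts of $\Dreg$ are expressible in $\DL$ or in $\U$, nor whether they can be recognized.

We answer both questions. First, every $\Dreg$-concept expressible in $\U$ is equivalent to a $\Dzero$-concept. Thus, up to equivalence, $\Dzero$ is the \emph{greatest} fragment of $\Dreg$ that embeds into $\U$, among all sets of concepts. The result holds over arbitrary and over finite interpretations, relative to a TBox, and for the fixed point extension $\Dmu$. It also extends from definitions to \emph{separators}, that is, formulae implied by one given concept and inconsistent with another (Theorem~\ref{main}), and from concepts to TBoxes (Theorem~\ref{tbox}).

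Second, we make the characterization effective for concepts over arbitrary interpretations. Here arities are written in unary and number restrictions in binary. Deciding whether a $\U$-formula belongs to the common part is $\mathrm{coNEXPTIME}$-complete (Theorem~\ref{conexp}). For a concept of $\Dreg$ or $\Dmu$ the problem is $\mathrm{EXPTIME}$-complete, and a translation, if there is one, can be computed in doubly exponential time (Theorem~\ref{exp}). Deciding whether two such concepts have a separator in $\U$ is $\mathrm{2EXPTIME}$-complete (Theorem~\ref{sep}).

The closest algorithmic results concern modal logics over binary relations. Kuijer, Tan, Wolter and Zakharyaschev \cite{KTWZ} study the elimination of counting from logics without recursion. With converse and the universal modality, they obtain $\mathrm{EXPTIME}$-completeness for definability and $\mathrm{2EXPTIME}$-completeness for separation, and they show that separation becomes undecidable when nominals are added. Jung and Ko{\l}odziejski \cite{JK}, building on Otto \cite{Otto99}, obtain the same two bounds for modal definability and separation in the graded $\mu$-calculus without converse. In $\Dreg$, counting, converse and recursion occur together, so neither result applies even to binary roles. We combine the two-way automata technique of Vardi \cite{Vardi} and Bonatti et al.\ \cite{BLMV} with a mosaic argument in the spirit of \cite{JW21,KTWZ}. On the semantic side, our use of disjoint copies and finite covers follows the finite model theory of modal logic developed by Rosen \cite{Rosen} and Otto \cite{Otto04}. Characterization theorems for TBoxes over binary roles appear in \cite{LPW}.

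\section{Preliminaries}

For a set $X$ of variables, an \emph{$X$-atom} is a relational atom, other than an equality, whose set of variables is exactly $X$. The logic $\U$ is generated from $\top$, $\bot$, equalities and one-variable atoms by the Boolean connectives and the following rule. Let $X\subseteq\{x_0,\dots,x_m\}$, and let $\theta$ be a Boolean combination of $X$-atoms and $\U$-formulae with free variables among $x_0,\dots,x_m$. Then
\[\exists x_1\dots\exists x_m\,\theta\qquad\text{and}\qquad\exists x_0\dots\exists x_m\,\theta\]
are $\U$-formulae, called \emph{blocks}. The \emph{depth} of a formula is the nesting depth of its blocks. Its \emph{width} is the largest value of $m+1$ among them, and at least one. The logic $\U$ has the finite model property and a $\mathrm{NEXPTIME}$-complete satisfiability problem \cite{KK}.

Fix a finite vocabulary of atomic concepts $A$ and atomic roles $R$ with arities between $2$ and $r$. The syntax of $\Dreg$ is
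\begin{align*}
\R&::=\top_n\mid R\mid(\$i/n:C)\mid\neg\R\mid\R\cap\R\\
\E&::=\varepsilon\mid\R_{|\$i,\$j}\mid\E\circ\E\mid\E\cup\E\mid\E^*\\
C&::=\top_1\mid A\mid\neg C\mid C\sqcap C\mid\exists\E.C\mid\exists[\$i]\R\mid(\leq k\,[\$i]\R),
\end{align*}
with matching arities. An \emph{interpretation} has a nonempty domain $\top_1$ and, for $2\leq n\leq r$, a relation $\top_n$ that includes all $n$-ary atomic roles. We call the tuples in these relations \emph{facts}. Role negation is relative to $\top_n$, and $(\$i/n:C)$ consists of the $n$-ary facts whose $i$th entry is in $C$. The term $\R_{|\$i,\$j}$ is the projection to positions $i,j$, and $\varepsilon$ is the identity. The last two concepts say that the current element is the $i$th entry of at least one, respectively at most $k$, tuples of $\R$. The remaining operators have their usual meaning.

As in \cite{Ku}, formulae of $\U$ may use the symbols $\top_n$, $n\geq2$, and logics are compared over interpretations. Dropping $\E^*$ and $(\leq k\,[\$i]\R)$ gives $\Dzero$. The only property of $\DL$ that we need is
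\[\Dzero\ \leq\ \DL\ \leq\ \U,\]
where $\leq$ denotes inclusion in expressivity \cite[Theorems 7 and 8]{Ku}.

We write $\Dmu$ for $\Dreg$ extended by concept variables and least fixed points $\mu Z.C$ (cf.\ \cite{CDL99}). Here $Z$ must occur under an even number of negations, a number restriction counting as one. Concepts have no free variables unless stated otherwise. A \emph{TBox} is a finite set of inclusions $C\sqsubseteq D$. A formula $\varphi(x)$ \emph{separates} $C$ from $D$ over a class of interpretations if, throughout the class, it holds at all instances of $C$ and at no instance of $D$. For $D=\neg C$ this means that $\varphi$ expresses $C$. In decision problems the vocabulary is part of the input, arities are written in unary, and the numbers $k$ in binary.

The \emph{incidence graph} of an interpretation has the elements and the facts as nodes. An undirected edge labelled $i$ joins each fact to its $i$th entry. The \emph{colour} of a node is the set of symbols $\top_n$, $A$, $R$ that hold of it. \emph{Modal formulae} are built from these symbols by the Boolean connectives and the operators $\dia{i}$, read ``at some $i$-neighbour''. We put $[i]=\neg\dia i\neg$.

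On elements, modal formulae and $\Dzero$-concepts define the same sets. Indeed, $\varepsilon$, $\circ$ and $\cup$ are eliminated from $\exists\E.C$ by nesting and disjunction. Then $(\$i/n:C)$, $\exists[\$i]\R$ and $\exists\R_{|\$i,\$j}.C$ become $\top_n\wedge\dia iC$, $\dia i\R$ and $\dia i(\R\wedge\dia jC)$. Conversely, we translate a modal formula $F$ simultaneously into a concept and into an $n$-ary role $F_n$ for each $n$. The formula $\dia iF$ becomes the union of the concepts $\exists[\$i]F_n$ with $n\geq i$, and the role $(\$i/n:F)$, or $\neg\top_n$ if $i>n$.

For elements $u,v$, possibly of different interpretations, we write $u\equiv_d v$ if they agree on all modal formulae of modal depth at most $2d$. There are finitely many $\equiv_d$-classes, and each is defined by such a formula.

A \emph{morphism} between coloured graphs is a colour-preserving map $h$ that sends the $i$-neighbours of each node $v$ onto the $i$-neighbours of $h(v)$. It is a \emph{covering} if it does so bijectively. Morphisms preserve the truth values of modal formulae. Coverings of incidence graphs preserve the truth values of all $\Dmu$-concepts: every constructor commutes with inverse images under a covering, and hence so does every stage of a fixed point iteration. Examples of coverings are the inclusion of a summand into a disjoint union, and the projection from the \emph{unravelling} at an element $u$. The nodes of the latter are the walks from $u$ that never use the same edge twice in succession. The unravelling is an \emph{incidence tree}, meaning an incidence graph that is a tree rooted at an element.

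\section{The common part of $\U$ and $\Dreg$}

In this section we show that every interpretation is covered by one in which a given $\U$-formula sees only modal information. Call an interpretation \emph{simple} if no fact repeats an entry and no two facts share two entries.

\begin{proposition}\label{cover}
Every interpretation $\I$ is the image of a simple interpretation under a covering. The latter can be chosen finite if $\I$ is finite.
\end{proposition}
\begin{proof}
Let $\Gamma$ be the vector space over the three-element field with a basis vector $e_{f,i}$ for each fact $f$ and each position $i$ of $f$. Take the pairs $(v,\gamma)$ with $\gamma\in\Gamma$ as nodes, coloured like $v$. For $f=(u_1,\dots,u_n)$, join $(f,\gamma)$ to $(u_i,\gamma+e_{f,i})$ by an $i$-edge. The first projection is a surjective covering, and the $n$ neighbours of $(f,\gamma)$ are distinct.

If $(f,\gamma)$ and $(f',\gamma')$ share two neighbours, at positions $i,j$ and $i',j'$ respectively, then $e_{f,i}-e_{f,j}=e_{f',i'}-e_{f',j'}$. As $1\neq-1$, we get $(f,i)=(f',i')$, and then $\gamma=\gamma'$. So the graph is the incidence graph of a simple interpretation.
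\end{proof}

Given a width $w$, let $\widehat\I$ be the disjoint union of $w$ copies of this simple interpretation. An element of $\widehat\I$ that projects to $u$ is a \emph{lift} of $u$.

\begin{proposition}\label{key}
Suppose that $\I$ and $\J$ realize the same $\equiv_d$-classes. If $u$ in $\widehat\I$ and $v$ in $\widehat\J$ satisfy $u\equiv_dv$, then they agree on all $\U$-formulae with at most one free variable, depth at most $d$ and width at most $w$.
\end{proposition}
\begin{proof}
We use induction on $d$. Atomic concepts are preserved, and atoms $R(x,\dots,x)$ of arity at least two are false by simplicity. So it suffices to transfer a block from $\widehat\I$ to $\widehat\J$. For a block without free variables, we match the value of $x_0$ by an $\equiv_d$-equivalent element and continue in the same way as below.

Let the assignment $s$ satisfy $\theta$, with $s(x_0)=u$. The formula $\theta$ is a Boolean combination of equalities, formulae of depth below $d$ with at most one free variable, and possibly $X$-atoms for one set $X$ with $|X|\geq2$. Let $W$ be the range of $s$. By induction it is enough to find an injection $g$ of $W$ into $\widehat\J$ such that $g(u)=v$, $g(z)\equiv_{d-1}z$ for all $z\in W$, and the $X$-atoms have the same truth values under $s$ and $g\circ s$. Note that each of the $w$ copies in $\widehat\J$ realizes all classes realized in $\I$.

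Suppose first that there are no such $X$-atoms, or that $s(X)$ is not the set of entries of a fact. Send the elements of $W$ to equivalent elements in pairwise different copies, starting with $g(u)=v$. The $X$-atoms are then false on both sides.

Otherwise $s(X)$ is the set of entries of a unique fact $f$. If $z$ is its $i$th entry and $z'\equiv_dz$, then $z'$ is the $i$th entry of a fact $f'$ of the same colour whose entries are $\equiv_{d-1}$-equivalent to those of $f$, position by position. This is because a modal formula of depth $2d$ asserts the existence of such a fact. If $u\in s(X)$, take $z=u$ and $z'=v$. If not, take any $z\in s(X)$ and choose $z'$ outside the copy of $v$. Map $f$ to $f'$ and $u$ to $v$, and send each remaining element of $W$ to an equivalent element in a copy of its own. By simplicity this map is injective and $f'$ is the only fact with its set of entries. Hence the $X$-atoms are preserved.
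\end{proof}

\begin{theorem}\label{main}
Let $\T$ be a possibly empty $\Dmu$-TBox, and let $\mathcal K$ be the class of its models or the class of its finite models. If a $\U$-formula separates two $\Dmu$-concepts over $\mathcal K$, then so does a $\Dzero$-concept. In particular, the following are equivalent for every concept $C$ of $\Dreg$ or $\Dmu$.
\begin{enumerate}
\item $C$ is expressible in $\U$ over $\mathcal K$.
\item $C$ is expressible in $\DL$ over $\mathcal K$.
\item $C$ is expressible in $\Dzero$ over $\mathcal K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi(x)$ have depth $d$ and width $w$ and separate $C$ from $D$. Let $E$ be a $\Dzero$-concept defining the union of the $\equiv_d$-classes of all instances of $C$ in members of $\mathcal K$. Clearly $C$ implies $E$ over $\mathcal K$.

Suppose that an instance $v$ of $D$ in a member of $\mathcal K$ satisfies $E$. Then $u\equiv_dv$ for some instance $u$ of $C$ in a member of $\mathcal K$. Taking a disjoint union, we may assume that $u$ and $v$ lie in the same $\I\in\mathcal K$. Now $\widehat\I\in\mathcal K$, a lift of $u$ satisfies $C$, and a lift of $v$ satisfies $D$. So $\varphi$ distinguishes the two lifts, contrary to Proposition~\ref{key}. For the last claim, take $D=\neg C$ and use $\Dzero\leq\DL\leq\U$.
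\end{proof}

There is a counterpart for sentences.

\begin{theorem}\label{tbox}
A $\Dmu$-TBox is equivalent to a $\U$-sentence if and only if it is equivalent to a $\Dzero$-TBox. This holds over arbitrary and over finite interpretations.
\end{theorem}
\begin{proof}
One direction follows from $\Dzero\leq\U$. For the other, let $\T$ be equivalent to a sentence $\varphi$ of depth $d$ and width $w$. Let $E$ define the union of the $\equiv_d$-classes realized in models of $\T$. Then $\T$ implies $\top_1\sqsubseteq E$.

Suppose that $\J$ satisfies this inclusion. Some finite disjoint union $\I$ of models of $\T$ realizes all classes in $E$. The disjoint union $\I'$ of $\I$ and $\J$ realizes the same classes. Since $\widehat\I$ satisfies $\T$ and hence $\varphi$, so does $\widehat{\I'}$, by Proposition~\ref{key}. Every element of $\J$ has a lift in $\widehat{\I'}$, so $\J$ satisfies $\T$. All the constructions preserve finiteness.
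\end{proof}

\section{Complexity of expressibility in $\Dreg$}

We first recognize the common part from the side of $\U$. The idea is that $\U$ can describe $\widehat\I$ from within $\I$.

\begin{theorem}\label{conexp}
Deciding whether a $\U$-formula $\varphi(x)$ is equivalent to a $\Dreg$-concept is $\mathrm{coNEXPTIME}$-complete. The answer is the same over arbitrary and over finite interpretations.
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, the question is whether $\varphi$ is equivalent to a $\Dzero$-concept. Such concepts and the axioms $R\subseteq\top_n$ are expressible in $\U$, so the finite model property gives the second claim.

Let $\varphi$ have depth $d$ and width $w$. We claim that it is expressible in $\Dzero$ exactly when the following conditions hold.
\begin{itemize}
\item[(a)] Adding a disjoint summand never changes the value of $\varphi$ at an element.
\item[(b)] If $\I$ has at least $w$ elements, then $\varphi$ has the same value at each element of $\I$ as at its lifts in $\widehat\I$.
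\end{itemize}
Both conditions are necessary, as coverings preserve concepts. Assume they hold, and let $u\equiv_dv$. By (a) we may place $u$ and $v$ in one interpretation with at least $w$ elements. By (b) and Proposition~\ref{key} they agree on $\varphi$. So $\varphi$ defines a union of $\equiv_d$-classes, which proves the claim.

We reduce the failure of each condition to $\U$-satisfiability in polynomial time, always including the axioms $R\subseteq\top_n$. For (a), take a fresh unary symbol $P$. We state that no fact has entries both inside and outside $P$, and that $\varphi$ disagrees at some element of $P$ with its relativization to $P$.

For (b), note that all lifts of an element agree on the one-variable atoms and blocks $\psi$ of $\varphi$, by Proposition~\ref{key}. We define fresh unary predicates $P_\psi$ that hold at $u$ exactly when the lifts of $u$ satisfy $\psi$. An atomic concept is defined by itself, and $R(x,\dots,x)$ by $\bot$. Consider $\psi=\exists x_1\dots\exists x_m\,\theta$. Its definition asks for values of $x_1,\dots,x_m$ and for \emph{tags} $c_0,\dots,c_m\in\{1,\dots,w\}$ such that $c_j=c_l$ implies $x_j=x_l$. In $\theta$ it reads $x_j=x_l$ as $c_j=c_l$, and it reads one-variable atoms and inner blocks through their predicates. Let the remaining atoms be $X$-atoms, with $|X|=n\geq2$. The definition requires one of the following, the second being omitted if there are no such atoms.
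\begin{enumerate}
\item $\theta$ is true when the $X$-atoms are read as false.
\item There is a fact $(y_1,\dots,y_n)$ such that $c_j=p\leq n$ implies $x_j=y_p$, the variables in $X$ have exactly the tags $1,\dots,n$, and $\theta$ is true when each $X$-atom $R(x_{j_1},\dots,x_{j_t})$ is read as
\[(c_{j_1},\dots,c_{j_t})=(1,\dots,n)\ \wedge\ R(y_1,\dots,y_n)\]
if $t=n$, and as false otherwise.
\end{enumerate}
Given a satisfying assignment in $\widehat\I$, we number its distinct values and project them to $\I$. If some $X$-atom is true, we number the entries of its fact first and obtain the second alternative. Otherwise we obtain the first. Conversely, we lift the fact, if there is one, into a single copy, and give each other tag a copy of its own. Simplicity ensures that the atoms get the prescribed values. Blocks without free variables are treated by quantifying $x_0$ as well.

We represent tags by additional variables, using $w$ fresh unary predicates that partition the domain into nonempty sets. Each alternative is then a $\U$-block of polynomial size. Condition (b) fails exactly when these definitions are satisfiable together with the statement that $\varphi$ disagrees somewhere with its reading through the predicates $P_\psi$. This proves the upper bound.

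For hardness, let $\chi$ be a $\U$-sentence and $P$ a fresh unary symbol. If $\chi$ is unsatisfiable, then $\chi\wedge P(x)\wedge\forall yP(y)$ is equivalent to $\neg\top_1$. If $\chi$ is satisfiable, this formula violates (a).
\end{proof}

\section{Automata and types}\label{types}

To approach the common part from the other side, we need a local description of the finite prefixes of tree models. This section adapts the construction of \cite{Vardi,BLMV} to the form we require.

An \emph{automaton} has a finite set $Q$ of states. Each state has a numerical priority and one \emph{rule}, which is a symbol, a negated symbol, $q'\vee q''$, $q'\wedge q''$, $\Diamond_i^lq'$ or $\Box_i^lq'$. A \emph{run} on an incidence graph is a set of pairs $(v,q)$ with arrows between them. If the rule of $q$ is a literal, the colour of $v$ satisfies it. For $\vee$ and $\wedge$, arrows lead from $(v,q)$ to one, respectively both, of $(v,q')$ and $(v,q'')$. For $\Diamond_i^l$ and $\Box_i^l$, arrows lead to $(v',q')$ for at least $l$, respectively all but fewer than $l$, of the $i$-neighbours $v'$ of $v$. There are no other arrows. The run is \emph{accepting} if on every infinite path of arrows the least priority occurring infinitely often is even.

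From a $\Dmu$-concept $C$ one computes in polynomial time an automaton with a state $q_C$ such that $C$ holds at $u$ exactly when $(u,q_C)$ belongs to an accepting run. This is the standard translation of the $\mu$-calculus \cite{EJ,Vardi,BLMV}, accepting runs being positional winning strategies in the evaluation game. The states are the subexpressions of $C$, the states of a word automaton for each $\exists\E.D$, and their duals. A step $\R_{|\$i,\$j}$ crosses an $i$-edge, checks $\R$ and crosses a $j$-edge, and $(\leq k\,[\$i]\R)$ becomes $\Box_i^{k+1}$ applied to the dual of $\R$. Priorities follow the nesting of fixed points and word automata.

Fix an automaton, and let $K\geq2$ bound its thresholds $l$. A nonempty finite path of arrows from state $q$ to state $q'$ has the \emph{triple} $(q,p,q')$, where $p$ is its least priority, the first pair excluded. Triples compose by taking the minimum of their priorities. A \emph{type} describes a node of an incidence tree with a run by the following data.
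\begin{enumerate}
\item Its colour, its set of states, and the arrows inside the node.
\item Unless the type is \emph{parentless}: the label of the parent edge, the colour and states of the parent, and the arrows along this edge in both directions.
\item Counters truncated at $K$. They give the number of $i$-children for each $i$ and, for each state with a rule $\Diamond_i^l$ or $\Box_i^l$, the numbers of $i$-children that do and that do not receive an arrow from it.
\item A set $\Loop$ of triples.
\end{enumerate}
We require items 1--3 to obey the definitions of an incidence tree and a run at this node. In particular, a parentless type describes an element, and an $n$-ary fact has exactly one edge for each label $1,\dots,n$ and no other edge. We require $\Loop$ to contain the triples of the inner arrows, to be closed under composition, and to contain no $(q,p,q)$ with $p$ odd. The number $N$ of types is at most exponential in the size of the input.

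A type $\rho$ is \emph{compatible} with $\tau$ if its parent has the colour and states of $\tau$, and $\Loop(\tau)$ contains each composition of an arrow down to $\rho$, at most one triple of $\Loop(\rho)$, and an arrow back up. A possibly infinite family of types \emph{fits} $\tau$ if its members are compatible with $\tau$ and produce the counters of $\tau$. A compatible type is \emph{free} for $\tau$ if every counter to which it contributes has the value $K$ in $\tau$. The following properties are immediate.
\begin{itemize}
\item[(F1)] Fitting depends only on the multiplicities of types, truncated at $K$.
\item[(F2)] A type occurring at least $K$ times in a family that fits $\tau$ is free for $\tau$.
\item[(F3)] Adding free types to a fitting family gives a fitting family.
\end{itemize}

A \emph{plan} is a tree labelled by types in which the children of every node fit that node. An infinite branch is \emph{bad} if, starting at one of its nodes, we can follow it by alternately taking at most one $\Loop$-triple and one downward arrow, with matching states, so that the least priority occurring infinitely often is odd. A type is \emph{productive} if it labels the root of a plan without bad branches. All types in such a plan are productive.

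\begin{proposition}\label{plans}
A concept $C$ holds at the root of an incidence tree if and only if the tree can be labelled as a plan without bad branches whose root type is parentless and contains $q_C$. The productive types can be computed in exponential time.
\end{proposition}
\begin{proof}
Given an accepting run, let $\Loop$ at $v$ consist of the triples of the paths from $v$ to $v$ inside the subtree of $v$. A triple $(q,p,q)$ with $p$ odd, or a bad branch, would expand into an infinite path violating acceptance. So we obtain the required plan.

Conversely, such a plan defines a run. By induction on length, every nonempty path from $v$ to $v$ inside the subtree of $v$ has its triple in $\Loop$ at $v$. Consider an infinite path, with least recurring priority $p$. If some depth is visited infinitely often, take the least such depth. The path eventually stays in the subtree of one node of that depth and returns to this node infinitely often in the same state $q$. Then $(q,p,q)\in\Loop$, so $p$ is even. Otherwise the depth tends to infinity. The last visits to the successive depths then determine a branch and split the path into downward arrows and loops. The branch is not bad, so again $p$ is even.

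Bad branches are recognized by a nondeterministic B\"uchi automaton with polynomially many states. Thus the other branches are recognized by a deterministic parity automaton with exponentially many states and polynomially many priorities \cite{Piterman}. Consider the following game. At a type $\tau$, Builder starts with zero counters and proposes compatible types one at a time. Each must increase a truncated counter without exceeding the values in $\tau$. Her opponent either moves to the proposed type or adds its contribution to the counters. Builder wins on reaching the counters of $\tau$, loses if she is stuck earlier, and wins an infinite play if its sequence of types is not bad.

A winning strategy yields a plan without bad branches. Conversely, such a plan yields a winning strategy, since children that increase no counter can be skipped. The product of the game with the deterministic automaton is a parity game of exponential size with polynomially many priorities, which can be solved in exponential time.
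\end{proof}

A \emph{$C$-type} is a productive parentless type containing $q_C$. Thus $C$ is satisfiable exactly when a $C$-type exists, and we recover the known exponential time test for satisfiability.

An \emph{$n$-plan} is a tree of depth at most $n$, labelled by productive types, in which the children of each node of depth below $n$ fit that node. Badness does not depend on a finite prefix of a branch. So by attaching witnesses of productivity at depth $n$ we obtain the following.
\begin{itemize}
\item[(F4)] Every $n$-plan whose root has a $C$-type is the depth-$n$ prefix of an incidence tree satisfying $C$ at its root.
\end{itemize}

\section{Complexity of expressibility in $\U$}

We test separately whether counting and recursion are needed. The test for counting is the flattening argument of \cite{KTWZ,JK}, which rests on $\omega$-expansions as in \cite{JaWa}. The test for recursion follows the approach of \cite{Otto99}.

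Let $C^\flat$ result from replacing every $(\leq k\,[\$i]\R)$ in $C$ by $\neg\exists[\$i]\R$. Call $C$ \emph{$n$-local} if its value at an element $u$ never changes when the interpretation is restricted to a set containing all elements within distance $n$ of $u$ in the incidence graph.

\begin{proposition}\label{criterion}
A $\Dmu$-concept $C$ is expressible in $\U$ over arbitrary interpretations if and only if $C$ is equivalent to $C^\flat$ and is $n$-local for some $n$.
\end{proposition}
\begin{proof}
Define the \emph{expansion} of $\I$ at $u$ as the following incidence tree. Its root lies over $u$. A node over an element has countably infinitely many children for each edge at that element. A node over a fact has one child for each position other than that of its parent. The projection $h$ is a morphism. For every element $x$ of the tree, each $i$-neighbour of $h(x)$ has infinitely many preimages among the $i$-neighbours of $x$. By induction, interpreting concept variables by inverse images, it follows that $C$ holds at $x$ exactly when $C^\flat$ holds at $h(x)$. Hence $C$ is equivalent to $C^\flat$ exactly when passing to the expansion never changes its value.

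If $C$ is expressible in $\U$, then by Theorem~\ref{main} it is equivalent to a modal formula. So it is preserved by expansions and is $n$-local for some $n$.

Conversely, assume both conditions, with $n$ even. We use the productive types of the automaton for $C$. For such a type $\tau$, let $i_\tau$ be the label of its parent edge, and let $F_\tau^0$ be the conjunction of literals describing its colour. Put
\[F_\tau^{j+1}\ =\ F_\tau^0\ \wedge\ \Bigl(\bigvee_S\ \bigwedge_{\rho\in S}\dia{i_\rho}F_\rho^j\Bigr)\ \wedge\ \bigwedge_{i\leq r}\,[i]\bigvee_{\substack{\rho\text{ free for }\tau\\ i_\rho=i}}F_\rho^j.\]
Here all types are productive, $S$ ranges over the underlying sets of the families that fit $\tau$, and the last conjunct is omitted if $\tau$ describes a fact.

Let $x$ be a node of an expansion with parent edge $i_\tau$, or its root if $\tau$ is parentless. We claim that $F_\tau^j$ holds at $h(x)$ exactly when the subtree of $x$, cut at depth $j$, can be labelled as a $j$-plan with root type $\tau$. We use induction on $j$. At a fact, both the children and the members of a fitting family correspond to the remaining positions, so the step is immediate. At an element, a labelling gives the second conjunct directly. It gives the third by (F2), since some type occurs infinitely often among the copies of each neighbour. If the formula holds, we choose by (F1) a finite fitting family with underlying set $S$ and place its members on distinct suitable copies. The third conjunct provides free types for all other children, and (F3) applies. This proves the claim.

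Let $F$ be the disjunction of the formulae $F_\tau^n$ over all $C$-types $\tau$. If $C$ holds at $u$, it holds at the root of the expansion, so $F$ holds at $u$ by Proposition~\ref{plans}. If $F$ holds at $u$, then by (F4) the expansion has the same depth-$n$ prefix as a tree satisfying $C$. As $n$ is even, this prefix is the restriction of either tree to its elements of depth at most $n$. By locality the expansion satisfies $C$, and hence so does $u$. Thus $C$ is equivalent to the modal formula $F$.
\end{proof}

For example, for an atomic role $R$ of any arity, any position $i$ and any $k\geq1$, the concept $(\leq k\,[\$i]R)$ differs from its flattening. So it is not expressible in $\U$. This supplies the analysis by arity and position that was left aside in \cite{Ku}.

\begin{theorem}\label{exp}
Over arbitrary interpretations, deciding whether a concept is expressible in $\U$, or equivalently in $\DL$, is $\mathrm{EXPTIME}$-complete for both $\Dreg$ and $\Dmu$. If it is expressible, an equivalent $\Dzero$-concept can be computed in doubly exponential time.
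\end{theorem}
\begin{proof}
Equivalence of $C$ and $C^\flat$ is decided by a satisfiability test. For locality, take a fresh atomic concept $P$. Obtain $C^P$ by intersecting each $n$-ary role used in a projection, in $\exists[\$i]\R$ or in a number restriction with $(\$1/n:P)\cap\dots\cap(\$n/n:P)$. At elements of $P$, the concept $C^P$ evaluates $C$ in the restriction to $P$. Let $D$ say that exactly one of $C$ and $C^P$ holds, and consider the $N$ types of its automaton.

Let $S_j$ be the set of root types of the $j$-plans in which all elements satisfy $P$. By unravelling, Proposition~\ref{plans} and (F4), the concept $C$ fails to be $j$-local exactly when $S_j$ contains a $D$-type. We have $S_0\supseteq S_1\supseteq\cdots$ and
\[S_{j+1}=\{\tau\in S_0\mid\text{some family of types from }S_j\text{ fits }\tau\}.\]
So the sequence is constant from $S_N$ on. The existence of a fitting family is a reachability question on the exponentially many vectors of counter values. Thus we can compute $S_N$, and decide whether $C$ is $n$-local for some $n$, in exponential time.

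If $C$ is expressible, we may take $n\leq N+1$ in the proof of Proposition~\ref{criterion}. Each of the $n$ steps defining $F$ multiplies its size by an at most doubly exponential factor. The translation into $\Dzero$ adds a factor polynomial in $r$ for each level. The total is doubly exponential.

For hardness, recall that satisfiability of test-free propositional dynamic logic is $\mathrm{EXPTIME}$-hard \cite{FL}. View such a formula as a $\Dreg$-concept $C$, and let $S$ be a fresh binary role. If $C$ is unsatisfiable, then $C\sqcap(\leq1\,[\$1]S)$ is equivalent to $\bot$. If $C$ holds at some $u$, put $S=\{(u,u)\}$ and add this pair to $\top_2$. The conjunction then holds at $u$ while its flattening fails, so it is not expressible in $\U$.
\end{proof}

\section{Complexity of separation}

Two concepts can be separable although neither is expressible in $\U$, so flattening no longer suffices. We must decide whether two plans can be modally indistinguishable. The difficulty is that a child in one plan may have to be matched with a parent in the other. We therefore record, for each edge of a common image of the plans, the types that cross it in either direction.

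Fix concepts $C$ and $D$, take the disjoint union of their automata, and let $K$ and $N$ be as in Section~\ref{types}. A \emph{port} is a tuple $(\alpha,i,\beta,\In,\Out)$. Here $\alpha,\beta$ are colours, and $\In,\Out$ are sets of productive types with parent edge $i$, of colours $\alpha$ and $\beta$ respectively. The \emph{reverse} of this port is $(\beta,i,\alpha,\Out,\In)$.

A \emph{tile} is a colour $\alpha$ together with a list $p_1,\dots,p_m$ of ports with first component $\alpha$, where $m\leq4K^2N^3$. Let $\tau$ have colour $\alpha$, and let $0\leq j\leq m$. The tile \emph{serves} $(\tau,j)$ if there is a family of pairs $(\rho,l)$ with $\rho\in\Out(p_l)$ such that the types $\rho$ fit $\tau$ and every index in $\{1,\dots,m\}\setminus\{j\}$ occurs. The tile is \emph{good} if it serves $(\tau,j)$ whenever $j\geq1$ and $\tau\in\In(p_j)$. A set $\Pi$ of ports is \emph{closed} if the reverse of each member is the first port of a good tile whose other ports lie in $\Pi$.

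\begin{proposition}\label{tiles}
No modal formula separates $C$ from $D$ over arbitrary interpretations if and only if there are a closed set $\Pi$, a $C$-type $\tau_C$, a $D$-type $\tau_D$, and a good tile with ports in $\Pi$ that serves $(\tau_C,0)$ and $(\tau_D,0)$.
\end{proposition}
\begin{proof}
Suppose that these objects exist. Build a coloured tree $G$ of good tiles, with the given tile as root. At each port other than the one leading to the parent, attach a tile that begins with the reverse port, using the label of the port as edge label. Closure of $\Pi$ lets us continue indefinitely.

Now grow a plan from $\tau_C$, placing its root at the root of $G$. Suppose that a node of type $\tau$ has been placed at a tile, with its parent across port $j$, or with $j=0$ if it is the root. Choose its children according to a family serving $(\tau,j)$, and place the child for $(\rho,l)$ across port $l$. There $\rho$ belongs to the set $\In$ of the reverse port, so goodness allows the next step. Every port is crossed by the parent or by a child. Hence the placement is a morphism into $G$.

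Do the same for $\tau_D$. The roots of the two plans then satisfy the same modal formulae. Cut both plans at depth $n$ and apply (F4). We obtain instances of $C$ and $D$ that agree on all modal formulae of depth at most $n$. Since $n$ is arbitrary, there is no modal separator.

Conversely, suppose that there is none. As $\equiv_n$ has finitely many classes, for every $n$ there are $\equiv_n$-equivalent instances of $C$ and $D$. Unravel them and label the trees as in Proposition~\ref{plans}. Regard the disjoint union of the two plans as a first-order structure, with a predicate for each type, a child relation for each edge label, and constants for the roots. By (F1), fitting is first-order expressible. Compactness therefore gives an $\omega$-saturated structure with the following properties. Every node has one productive type and is fitted by its children. It has exactly one parent edge, as described by its type, or none if the type is parentless. The constants have a $C$-type and a $D$-type and satisfy the same modal formulae.

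Partition the nodes by modal equivalence. By saturation, all nodes in a class $g$ have $i$-neighbours in the same classes $g'$. Call these pairs $(i,g')$ the \emph{directions} at $g$. A direction determines a port: $\In$ contains the types of the nodes in $g$ whose parent lies in that direction, and $\Out$ contains the types of the children that nodes of $g$ have in that direction. The direction $(i,g)$ at $g'$ determines the reverse port. Let $\Pi$ be the set of all these ports.

A class may have infinitely many directions, so we must select few enough to form a tile. Fix $g$, and let $\tau$ be the type of a node in $g$. Call a direction \emph{easy} for $\tau$ if its set $\Out$ contains a type free for $\tau$, and \emph{hard} otherwise. In every hard direction, that node has its parent or a child of a non-free type. By (F2), at most $(K-1)N+1\leq KN$ directions are hard for $\tau$.

Choose \emph{representatives} of type $\tau$ in $g$ as follows, whenever such nodes exist. For each hard direction, take one node whose parent lies in it. Also take one node whose parent lies in some easy direction. If $\tau$ is parentless, take any one node of that type. This gives at most $KN+1$ representatives for $\tau$. For each representative, choose $K$ children of each type, or all of them if there are fewer. Keep the directions of the chosen children, all directions that are hard for some type occurring in $g$, and any one prescribed direction, which is listed first. The number of kept directions is at most
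\[N(KN+1)KN+KN^2+1\ \leq\ 4K^2N^3,\]
so their ports form a tile.

To see that the tile is good, let $\tau$ belong to the set $\In$ of a kept direction $e$. If $e$ is hard for $\tau$, take the representative with its parent in direction $e$. Otherwise take the one with its parent in an easy direction. By (F1), the children of this representative in the kept directions fit $\tau$. They cover all kept directions, except possibly that of its parent. That direction is either $e$, which need not be covered, or an easy direction, which we cover by a free type using (F3).

Since the first direction was arbitrary, $\Pi$ is closed. A parentless representative has children in all directions. Hence a tile obtained from the class of the two constants also serves both of their types with $j=0$.
\end{proof}

\begin{theorem}\label{sep}
Over arbitrary interpretations, deciding whether two concepts have a separator in $\U$, or equivalently in $\DL$, is $\mathrm{2EXPTIME}$-complete for both $\Dreg$ and $\Dmu$. The same holds over the class of all models of a TBox in the respective logic, given as part of the input.
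\end{theorem}
\begin{proof}
By Theorem~\ref{main} we may look for a modal separator. A TBox $\T$ is removed as follows. Let $U$ be the star of the union of all projections $(\top_n)_{|\$i,\$j}$. Conjoin to both concepts the concepts $\neg\exists U.(C_1\sqcap\neg C_2)$ for all inclusions $C_1\sqsubseteq C_2$ in $\T$. These say that the connected component of the current element satisfies $\T$. Concepts depend only on that component, so the modal separators are unchanged.

We now check the condition in Proposition~\ref{tiles}. The numbers $K$ and $N$ are exponential, so there are doubly exponentially many ports and tiles. By (F1), a serving family needs at most $K$ copies of each pair $(\rho,l)$. For a tile with $m$ ports this leaves at most $(K+1)^{Nm}$ families to try. We find the largest closed set by starting from all ports and repeatedly deleting those that violate closure. The whole computation takes doubly exponential time.

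For hardness we use \cite[Theorem 8]{KTWZ}. It states, in particular, that the following problem is $\mathrm{2EXPTIME}$-hard: given formulae $\varphi,\psi$ of graded modal logic with the universal modality and without converse, decide whether a formula of basic modal logic separates them. As noted there, this also holds when formulae are written as strings.

Take a fresh atomic concept $B$ and a fresh binary role $S$, and let $U$ be as above. Define a translation $\chi\mapsto\chi'$ that fixes atoms and commutes with the Boolean connectives. It sends $\Diamond_R^{\geq k}\chi$ and ``$\chi$ holds somewhere'' to
\[\neg\bigl(\leq k-1\,[\$1](R\cap(\$2/2:\neg B\sqcap\chi'))\bigr)\qquad\text{and}\qquad\exists U.(\neg B\sqcap\chi').\]
At an element outside $B$, the concept $\chi'$ evaluates $\chi$ in the Kripke structure formed by the elements of its component that lie outside $B$. Put $C=\neg B\sqcap\varphi'$ and $D=\neg B\sqcap\psi'$. A basic modal separator $\chi$ of $\varphi,\psi$ gives the separator $\chi'$ of $C,D$, and $\chi'$ is expressible in $\Dzero$.

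Suppose that $\varphi,\psi$ have no basic modal separator. Then for every $n$ they have $n$-bisimilar pointed models. Replace each model by the disjoint union of its forward unravellings from all its points. This preserves $\varphi$ and $\psi$, and each edge now belongs to a single relation. The distinguished roots are $n$-bisimilar also when backward moves are allowed: match paths of length at most $n$ that use the same relations and whose $j$th points are $(n-j)$-bisimilar for all $j$.

In each model, attach to the distinguished root an $S$-path of $n+1$ new elements satisfying only $B$. Join its last element by $S$ to the roots of all the other trees, and let $\top_2$ be the union of the roles. The resulting interpretations are connected, their distinguished roots satisfy $C$ and $D$, and these roots are $\equiv_n$-equivalent. So $C$ and $D$ have no modal separator, and by Theorem~\ref{main} none in $\U$.
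\end{proof}

Theorems~\ref{exp} and \ref{sep} rely on infinite tree models. We have not settled the corresponding decision problems over finite interpretations, although by Theorem~\ref{main} it suffices there, too, to consider definitions and separators in $\Dzero$. Nor have we addressed the problem of recognizing the TBoxes characterized in Theorem~\ref{tbox}.

\begin{thebibliography}{99}

\bibitem{BLMV} P.~A. Bonatti, C.~Lutz, A.~Murano, and M.~Y. Vardi. The complexity of enriched $\mu$-calculi. \emph{Logical Methods in Computer Science}, 4(3), 2008.

\bibitem{CDL98} D.~Calvanese, G.~De Giacomo, and M.~Lenzerini. On the decidability of query containment under constraints. In \emph{Proc. of PODS}, pages 149--158, 1998.

\bibitem{CDL99} D.~Calvanese, G.~De Giacomo, and M.~Lenzerini. Reasoning in expressive description logics with fixpoints based on automata on infinite trees. In \emph{Proc. of IJCAI}, 1999.

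\bibitem{EJ} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{Proc. of FOCS}, 1991.

\bibitem{FL} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \emph{Journal of Computer and System Sciences}, 18(2):194--211, 1979.

\bibitem{GKV} E.~Gr\"adel, P.~Kolaitis, and M.~Vardi. On the decision problem for two-variable first-order logic. \emph{Bulletin of Symbolic Logic}, 3(1):53--69, 1997.

\bibitem{HK} L.~Hella and A.~Kuusisto. One-dimensional fragment of first-order logic. In \emph{Proc. of AiML}, pages 274--293, 2014.

\bibitem{JaWa} D.~Janin and I.~Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. In \emph{Proc. of CONCUR}, 1996.

\bibitem{JK} J.~C. Jung and J.~Ko{\l}odziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.

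\bibitem{JW21} J.~C. Jung and F.~Wolter. Living without Beth and Craig: Definitions and interpolants in the guarded and two-variable fragments. In \emph{Proc. of LICS}, 2021.

\bibitem{KK} E.~Kiero\'nski and A.~Kuusisto. Complexity and expressivity of uniform one-dimensional fragment with equality. In \emph{Proc. of MFCS (1)}, pages 365--376, 2014.

\bibitem{KTWZ} L.~Kuijer, T.~Tan, F.~Wolter, and M.~Zakharyaschev. Separation and definability in fragments of two-variable first-order logic with counting. In \emph{Proc. of LICS}, 2025. arXiv:2504.20491.

\bibitem{Ku} A.~Kuusisto. On the uniform one-dimensional fragment. In \emph{Proc. of DL}, 2016. arXiv:1604.01673.

\bibitem{LPW} C.~Lutz, R.~Piro, and F.~Wolter. Description logic TBoxes: Model-theoretic characterizations and rewritability. In \emph{Proc. of IJCAI}, 2011.

\bibitem{Otto99} M.~Otto. Eliminating recursion in the $\mu$-calculus. In \emph{Proc. of STACS}, 1999.

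\bibitem{Otto04} M.~Otto. Modal and guarded characterisation theorems over finite transition systems. \emph{Annals of Pure and Applied Logic}, 130:173--205, 2004.

\bibitem{Piterman} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{Rosen} E.~Rosen. Modal logic over finite structures. \emph{Journal of Logic, Language and Information}, 6:427--439, 1997.

\bibitem{Vardi} M.~Y. Vardi. Reasoning about the past with two-way automata. In \emph{Proc. of ICALP}, 1998.

\end{thebibliography}

\end{document}
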